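\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,natbib}
\newcommand{\pc}{\mathrm{PC}}
\newcommand{\lb}{\mathrm{LB}}
\newcommand{\ub}{\mathrm{UB}}
\newcommand{\slb}{s\mathrm{LB}}
\newcommand{\sub}{s\mathrm{UB}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\setto}{\leftarrow}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{Extreme Bounds on Causes of Effects in Every Causal Diagram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Suppose that the effect of an exposure $X$ on a binary outcome $Y$ is known, and that an exposed individual shows the outcome. How much could further evidence reveal about the probability, $\pc$, that the exposure was responsible? Dawid, Humphreys and Musio answered this for unconfounded chains of binary mediators. We answer it for every finite acyclic causal diagram, allowing discrete or continuous variables, several pathways, covariates, side effects and hidden common causes. Diagrams fall into four types, distinguished by a simple graphical test, and for each type we find the exact extreme bounds on $\pc$. The largest lower bound is always one of three numbers: the classical lower bound, the probability of no outcome without exposure, or $1$. It is $1$ precisely when some hidden source of variation acting on $Y$, private noise included, has children with no common parent on some directed path from $X$ to $Y$. We also show that one three-valued mediator, unobserved for the individual, can raise the lower bound as far as any amount of evidence on any chain.
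\end{abstract}

\section{Introduction}

Before collecting evidence on whether an exposure caused a particular outcome, it is useful to know whether any evidence of the kind available could settle the matter.

Suppose a training scheme raises the chance of finding work from $60\%$ to $80\%$. Ben was offered a place and found work. The trial shows only that the probability that he owes his job to the offer lies between $0.25$ and $0.5$. An evaluator might now draw a diagram linking the offer to attendance, skills, contacts and employment, experiment on every part of it, and then study Ben's own history. Could this ever show that the offer more probably than not made the difference?

The quantity at issue is the \emph{probability of causation} \citep{RG,TP,D11}. \citet{DHM}, henceforth DHM, determined its extreme bounds when the diagram is a single unconfounded chain of binary variables. By their Theorem~5, the lower bound can be raised to the probability of no outcome without exposure, $0.4$ for Ben, and no further, while the upper bound can be brought down to $0$. In the terms of \citet{VE}, such chains can provide ``hoop'' tests, which rule causation out, but no ``smoking gun'', which establishes it.

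Other work computes bounds for given distributions in richer settings. \citet{MLP} and \citet{SLL} use covariates and mediators. \citet{DMD} obtain sharp bounds for a general outcome and one binary mediator, with or without a direct effect. \citet{ZS} obtain sharp bounds on any diagram with finite variables and no hidden confounding, when every variable is observed for the case. Our question is the extremal one of DHM: what are the best bounds that a diagram can produce, over all distributions and all evidence? To our knowledge it has not been answered beyond binary chains and particular covariate models.

We answer it for all diagrams. The ceiling found by DHM depends neither on the variables being binary nor on their forming a chain. It holds under a graphical condition that we call \emph{screening}. When screening fails, the diagram always admits a binary process in which the evidence identifies the probability of causation at $1$. No diagram has a largest lower bound strictly between these two values. For Ben, the largest lower bound is $0.25$, $0.4$ or $1$, and the evaluator can tell which before seeing any further data.

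\subsection{Plan of paper}

Section~\ref{sec:prelim} sets out the framework. Section~\ref{sec:bounds} defines the four types of diagram and proves the limits on what evidence can show. Section~\ref{sec:imp} contains the main result, Theorem~\ref{thm:main}, and its consequences. Section~\ref{sec:comp} relates it to known bounds, and Section~\ref{sec:conc} concludes. The processes that attain the extreme bounds are constructed in the Appendix.

\section{Preliminaries}\label{sec:prelim}

The outcome $Y$ is binary. The exposure $X$ has finitely many levels, two of which, $0$ and $1$, are being compared. Except for one construction, noted below, nothing is lost by taking $X$ binary. Writing $X\setto x$ for an intervention, put
\[
a=\Pr(Y=0\mid X\setto0),\qquad b=\Pr(Y=1\mid X\setto1),\qquad \tau=a+b-1 .
\]
Throughout, $a$ and $b$ are fixed, with $a<1$, $b<1$ and $\tau>0$. These are the hypotheses of DHM's Theorem~5, in whose notation $a=(1+\tau-\rho)/2$ and $b=(1+\tau+\rho)/2$.

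A \emph{diagram} consists of a finite directed acyclic graph of observable variables, including $X$ and $Y$, and a finite set of hidden \emph{sources}. Each source $U$ has a non-empty set $\ch(U)$ of observable children. A source with one child is \emph{private}, and every variable has a private source. We write $\pa(v)$ for the observable parents of $v$. A \emph{pathway} is a directed path from $X$ to $Y$, endpoints included, and we assume that one exists. We call $X$ \emph{randomised} if it has no parents and only private sources.

\subsection{Potential outcomes and causes of effects}

A \emph{model} makes the sources mutually independent random elements, and each variable a measurable function of its parents and its sources. All state spaces are standard Borel. An intervention replaces some of these functions by constants. We write $V$ for the vector of all variables when there is no intervention, and $Y_x$ for the value of $Y$ under $X\setto x$.

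The \emph{process} generated by a model is the family of joint distributions of the observable variables under all interventions, including the empty one. We consider only processes with the given $a$ and $b$. Two models on the diagram are \emph{equivalent} if they generate the same process. For an unconfounded chain, knowing the process amounts to knowing the distribution of $X$ and the one-step transition probabilities, as in DHM.

\emph{Evidence} is an event $E\subseteq\{X=1,Y=1\}$ that is determined by $V$ and has positive probability. It may record some or all of the variables, exactly or coarsely. \emph{No evidence} means $E=\{X=1,Y=1\}$. The probability of causation is
\[
\pc=\Pr(Y_0=0\mid E).
\]
Given a process and evidence, $\lb$ and $\ub$ are the infimum and supremum of $\pc$ over the models generating that process. If they agree, $\pc$ is \emph{identified}.

\subsection{Simple bounds}

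We reserve $Z_0,Z_1$ for binary random variables with $\Pr(Z_0=0)=a$ and $\Pr(Z_1=1)=b$. As their joint distribution varies, $\Pr(Z_0=0\mid Z_1=1)$ ranges from
\begin{equation}\label{eq:simple}
\slb=\tau/b \qquad\text{to}\qquad \sub=\min\{1,a/b\}.
\end{equation}
The lower end is attained when $Z_0\le Z_1$, and the upper end when $\Pr(Z_0=Z_1=1)$ takes its least possible value, $\max\{0,b-a\}$. With no evidence, and $X$ independent of $(Y_0,Y_1)$, we therefore have the classical bounds $\slb\le\pc\le\sub$ \citep{TP}. Note that $\slb<a<\sub$.

\section{Bounds from a diagram}\label{sec:bounds}

Call a variable \emph{relevant} if it starts a directed path to $Y$ that does not contain $X$. Thus $Y$ is relevant and $X$ is not. Call a source \emph{active} if it has a relevant child. Each parent of a relevant variable is either relevant or equal to $X$. So under $X\setto x$ the relevant variables are functions of the active sources alone.

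For an active source $U$, let
\[
S(U)=\bigcap_{c\in\ch(U)}\pa(c)
\]
be the set of common parents of its children. It consists of relevant variables and possibly $X$, and it does not contain $Y$. We say that $U$ is \emph{screened} if every pathway meets $S(U)$. For the private source of $v$, this says that $v$ has a parent on every pathway.

We distinguish four types of diagram.
\begin{description}
\item[Type I.] $X\in S(U)$ for every active $U$, and there is a single source whose children include the children of all active sources.
\item[Type II.] $X\in S(U)$ for every active $U$, but there is no such single source.
\item[Type III.] Every active source is screened, and $X$ is not a parent of $Y$.
\item[Type IV.] Some active source is not screened.
\end{description}
In types I and II all active sources are screened, and the private source of $Y$ shows that $X$ is a parent of $Y$. Conversely, if $X\to Y$ is a pathway, every screened $U$ has $X\in S(U)$. Hence each diagram has exactly one type. To test whether $U$ is screened, delete $S(U)$ and look for a remaining pathway. The type can thus be found in polynomial time.

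\subsection{A ceiling for the lower bound}

\begin{lemma}\label{lem:cut}
Let $U$ be screened. If the variables in $S(U)$ take the same values under $X\setto0$ as with no intervention, then $Y_0=Y$.
\end{lemma}

\begin{proof}
Let $T$ be the set of variables that start a directed path to $Y$ with no vertex in $S(U)$. Then $Y\in T$, $X\notin T$, and the parents of any member of $T$ lie in $T\cup S(U)$. By induction along a topological order, each member of $T$ has the same value in the two regimes.
\end{proof}

The next result holds on every diagram. It compares the case at hand with an unrelated unexposed individual.

\begin{theorem}\label{thm:ceiling}
Fix a process and evidence $E$. Let $V^*$ be independent of $V$ and distributed as the variables are under $X\setto0$. Then
\begin{equation}\label{eq:ceiling}
\lb\le\Pr\bigl(Y^*=0,\text{ or }V^*_{S(U)}=V_{S(U)}\text{ for some unscreened active }U\bigm|E\bigr).
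\end{equation}
(The equality is taken to hold when $S(U)$ is empty.)
\end{theorem}

The proof makes responses to different inputs as independent as the process allows. When all sources are private and all variables finite, this is the independent-response model studied by \citet{GH} and \citet{B24}. A shared source cannot be redrawn for each input of each child, since that could destroy observable dependence between the children. It can, however, be redrawn for each value of $S(U)$.

\begin{proof}
Take any model generating the process, and a topological order of the variables. List the active sources as $U_1,\dots,U_m$ in the order of their first children, breaking ties arbitrarily, and put $S_l=S(U_l)$. A variable that precedes the first child of $U_l$ has none of $U_l,\dots,U_m$ as a source. All members of $S_l$ precede that child.

For each $l$ choose a sequence of successively finer finite Borel partitions of the state space of $S_l$ that separates points. Fix $k$, and let $h_l(s)$ be the cell of the $k$th partition containing $s$. Form a new model by replacing $U_l$ with an array $A_l$ of independent copies of $U_l$, one for each cell. Every child of $U_l$ uses the entry indexed by the cell containing the current value of $S_l$. This respects the diagram, because $S_l$ consists of parents of that child.

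\emph{The new model is equivalent to the old.} Fix an intervention, possibly empty. Let $J_l$ be the index selected in $A_l$, and $\widetilde U_l$ the selected entry. Take further independent copies $U'_l$ of the $U_l$, and let $A_l^*$ be $A_l$ with entry $J_l$ overwritten by $U_l'$. Condition on the inactive sources and on $(A_i,U_i')$ for $i<l$. This fixes $J_l$, and then $\widetilde U_l$ and the entries of $A_l^*$ are independent copies of $U_l$. By induction, the inactive sources, the $\widetilde U_l$ and the $A_l^*$ are mutually independent, with $\widetilde U_l$ distributed as $U_l$ and $A_l^*$ as $A_l$. The variables take the values that the old model assigns to the inactive sources and $(\widetilde U_l)$, so their distribution is unchanged.

\emph{Comparison with an independent individual.} Now take the intervention to be empty, so that $J_l=h_l(V_{S_l})$. Compute $X$ and the relevant variables under $X\setto0$ in two ways: from the arrays $A_l$, giving the counterfactual values $V^0$, and from the arrays $A_l^*$, giving values $V^*$. By the previous paragraph, $V^*$ is independent of $V$ and has the distribution in the statement, restricted to these variables.

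Suppose that $h_l(V^*_{S_l})\ne J_l$ for all $l$. Then the second computation never reads an overwritten entry, so $Y_0=Y^*$. Otherwise let $l$ be the least index with $h_l(V^*_{S_l})=J_l$. No overwritten entry is read before the first child of $U_l$, so $V^0_{S_l}=V^*_{S_l}$. Outside the event
\[
N_k=\bigl\{V^*_{S_i}\neq V_{S_i}\text{ and }h_i(V^*_{S_i})=h_i(V_{S_i})\text{ for some }i\bigr\},
\]
we then have $V^0_{S_l}=V^*_{S_l}=V_{S_l}$. If $U_l$ is screened, Lemma~\ref{lem:cut} gives $Y_0=Y$, which is $1$ on $E$.

Let $F$ be the event whose conditional probability appears in \eqref{eq:ceiling}. We have shown that $E\cap\{Y_0=0\}\subseteq (E\cap F)\cup N_k$. Hence
\[
\lb\le\Pr(F\mid E)+\Pr(N_k)/\Pr(E).
\]
The distribution of $(V,V^*)$ does not depend on $k$, and the sets of values defining $N_k$ decrease to the empty set. Letting $k\to\infty$ completes the proof.
\end{proof}

\begin{cor}\label{cor:ceiling}
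On a diagram of type I, II or III, every process and all evidence give $\lb\le a$.
\end{cor}

\subsection{Bounds when the exposure is a common parent}

\begin{theorem}\label{thm:direct}
For every process and all evidence:
\begin{enumerate}
\item[(i)] on a diagram of type I or II, $\lb\le a\le\ub$;
\item[(ii)] on a diagram of type I, $\lb\le\slb$ and $\ub\ge\sub$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a model generating the process. Let $W$ be the vector of its active sources, so that $Y_x=g_x(W)$ for some functions $g_x$. Introduce one version $W^x$ for each level $x$ of $X$, each distributed as $W$, with the whole family independent of the inactive sources. Let each child of an active source read that source from $W^X$, which it can do because it is a child of $X$.

Neither $X$ nor any of its ancestors is a child of an active source. So under any intervention $X$ is a function of the inactive sources, and $W^X$ is independent of these and distributed as $W$. The process is therefore unchanged. Moreover $Y_x=g_x(W^x)$, and $E$ is determined by $W^1$ and the inactive sources.

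(i) Take the $W^x$ independent. The families of copies of different sources are then independent, so we have a model on the diagram. In it $Y_0$ is independent of $E$, and $\pc=a$.

(ii) The whole family $(W^x)$ can now be housed in one source, so any dependence between its members is allowed. Take any joint distribution for $(Z_0,Z_1)$. Given this pair, draw $W^0$ and $W^1$ independently, $W^x$ from the distribution of $W$ given $g_x(W)=Z_x$. Draw any other versions independently. Then $Y_x=Z_x$ and $E\subseteq\{Z_1=1\}$, and $Z_0$ is independent of $E$ given $Z_1$. Thus $\pc=\Pr(Z_0=0\mid Z_1=1)$, which can be either value in \eqref{eq:simple}.
\end{proof}

\section{Implications}\label{sec:imp}

\subsection{Largest and smallest upper and lower bounds}

The limits just found are attained on every diagram to which they apply, and in type IV there are no comparable limits.

\begin{theorem}\label{thm:main}
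Fix a diagram, and $a,b<1$ with $a+b>1$. In statements about no evidence, suppose that $X$ is randomised.
\begin{enumerate}
\item[(i)] The largest lower bound and the smallest upper bound, over all processes, are as in Table~\ref{tab:main}. The entries for arbitrary evidence are attained with all variables binary. Those for no evidence are attained with at most one variable three-valued and the rest binary.
\item[(ii)] With no evidence, the smallest lower bound is $\slb$ and the largest upper bound is $\sub$. With arbitrary evidence they are $0$ and $1$, unless $X$ is the only parent of $Y$ and all sources of $Y$ are private. In that case the bounds are always $\slb$ and $\sub$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{c|cc|cc}
\hline
&\multicolumn{2}{c|}{Arbitrary evidence}&\multicolumn{2}{c}{No evidence}\\
Type&Largest $\lb$&Smallest $\ub$&Largest $\lb$&Smallest $\ub$\\
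\hline
I&$\slb$&$\sub$&$\slb$&$\sub$\\
II&$a$&$a$&$a$&$a$\\
III&$a$&$0$&$a$&$\slb$\\
IV&$1$&$0$&$\sub$&$\slb$\\
\hline
\end{tabular}
\caption{The most informative bounds that a diagram can yield. For types II, III and IV, $\pc$ can be identified at each value shown.}\label{tab:main}
\end{table}

\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

The three-valued variable in part (i) is a mediator, with one exception. For the entry $\sub$ of type IV, when a source is shared by two variables on a pathway, our construction may give $X$ a third level, that is, a third trial arm. We do not determine that entry for such diagrams if a third arm is forbidden.

\begin{cor}\label{cor:tests}
A diagram admits a process and evidence identifying $\pc$ at $1$ if and only if it has type IV. It admits a process and evidence identifying $\pc$ at $0$ if and only if it has type III or IV. If any process and evidence on a diagram give $\lb>a$, then some binary process and evidence on it give $\lb=1$.
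\end{cor}

\subsection{Special cases}

In these examples all sources are private unless we say otherwise.

\paragraph{One mediator.} All four types occur with a single mediator. The chain $X\to M\to Y$ has type III. Adding the arrow $X\to Y$ gives type II. Adding instead a source shared by $M$ and $Y$ gives type IV. Adding both gives type I. Enlarging a diagram can thus move the best bounds in either direction: it admits more processes, but also more models for each process.

\paragraph{Chains with memory.} Let $X=M_0,\dots,M_n=Y$, where the parents of $M_j$ are the $M_i$ with $j-d\le i<j$, and $1\le d<n$. On any pathway, the last variable with index below $j$ is a parent of $M_j$. The diagram therefore has type III, and the ceiling $a$ holds for every length, every memory $d$ and all state spaces.

\paragraph{Parallel pathways.} Suppose the diagram consists of two or more pathways sharing only their endpoints. If each has at most one mediator, all active sources are screened. If one has two mediators, the second of them has no parent on the other pathways, and the type is IV.

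\paragraph{Between the ceiling and certainty.} Consider $X\to M_1\to M_2\to Y$ together with $X\to Y$. Fix $\theta\in[0,1]$, and specify the probability that each variable equals $1$ as follows:
\begin{itemize}
\item for $M_1$, it is $\theta$ if $X=0$, and $1$ if $X=1$;
\item for $M_2$, it is $0$ if $M_1=0$, and $\tau$ if $M_1=1$;
\item for $Y$ when $M_2=1$, it is $0$ if $X=0$, and $1$ if $X=1$;
\item for $Y$ when $M_2=0$, it is $(1-a)/(1-\theta\tau)$ if $X=0$, and $(1-a)/(1-\tau)$ if $X=1$.
\end{itemize}
This process has the required $a$ and $b$. Suppose all four variables are observed at $1$. In any model, we then have $Y_0=1$ exactly when $M_1$ responds to $X=0$ with $0$, and $Y$ responds to $X=M_2=0$ with $1$. These two responses are independent of each other and of the evidence, which depends only on $X$ and the source of $M_2$. Hence
\[
\pc=1-\frac{(1-\theta)(1-a)}{1-\theta\tau}.
\]
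This equals $\Pr(Y^*=0\text{ or }M_1^*=1)$, so \eqref{eq:ceiling} holds with equality. As $\theta$ runs from $0$ to $1$, the value runs from $a$ to $1$. For Ben, $\theta=1/2$ gives $\pc=2/3$.

\subsection{Implications for data gathering}

Suppose the outcome occurs in at least half of the unexposed, so that $a\le1/2$. On a diagram of type I, II or III, no programme of experiments and case study can then establish that $\pc>1/2$. On a diagram of type IV, Theorem~\ref{thm:ceiling} says what to look for. The lower bound can exceed $a$ by at most the probability that an unexposed individual has $Y=1$ and agrees with the case on the common parents of some unscreened source. A mediator helps to pass the ceiling only insofar as its inputs might have been the same without the exposure, so that it acts as a covariate.

The processes in the Appendix involve exact zeros, but the conclusion for type IV survives their removal.

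\begin{cor}\label{cor:stable}
On a diagram of type IV, take the binary process and the evidence $E$ from the Appendix that identify $\pc$ at $1$. For every $\varepsilon>0$, all sufficiently close binary processes, whose values of $a$ and $b$ may differ slightly, give $\lb\ge1-\varepsilon$ for the same evidence.
\end{cor}

\begin{proof}
The identification arguments for type IV do not use independence of the sources. They therefore apply to any joint distribution of the finitely many responses of variables to values of their parents. These distributions form a compact simplex, on which the process and $\Pr(E,Y_0=1)$ are continuous. If the claim failed, a convergent subsequence would give a distribution that generates the constructed process and has $\Pr(E,Y_0=1)\ge\varepsilon\Pr(E)>0$, a contradiction.
\end{proof}

Flipping each variable independently with a small probability gives such a nearby process in which every configuration is possible.

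\section{Comparisons with other bounds}\label{sec:comp}

\paragraph{Binary chains.} The type III entries for arbitrary evidence agree with DHM's Theorem~5 once their columns for positive and mixed evidence are pooled. (That distinction has no counterpart for general variables.) With no evidence, DHM show that the lower bound for a binary chain is always $\slb$. Theorem~\ref{thm:main} shows that this is special to binary mediators: a third value allows identification at $a$.

\paragraph{Partial mediation.} \citet{DMD} show that a binary mediator accompanied by a direct effect can improve both simple bounds. This diagram has type II. The two bounds can meet, but only at $a$, and neither can pass $a$ whatever is observed.

\paragraph{Covariates and confounding.} A relevant variable that is not a descendant of $X$ has an unscreened private source. The covariate examples of DHM, in which $\pc$ is identified at $1$ or at $\sub$, are thus of type IV; see also \citet{D11}. It is also known that confounded data, combined with experiments, can be highly informative about individual causation. \citet{TP} show this for a confounded exposure, and \citet{BP} for imperfect compliance. Our constructions for type IV build on these three examples. The additional point is that every failure of screening, on any diagram, can be exploited.

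\paragraph{Independent responses.} In the two-variable diagram, independence of $Y_0$ and $Y_1$ gives $\pc=a$ \citep[see, for example,][]{WB}. We do not assume such independence. Theorems~\ref{thm:ceiling} and~\ref{thm:direct} use only the fact that experiments cannot refute certain forms of it.

\section{Conclusion}\label{sec:conc}

The results suggest the following guidance for studies of individual causation.
\begin{enumerate}
\item The diagram, together with the two trial probabilities, fixes the most that any study could show. Its type can be checked in advance.
\item Lengthening an unconfounded chain, or measuring its links more finely, never lifts the lower bound above $\Pr(Y=0\mid X\setto0)$. That requires an unscreened source, such as the noise in a covariate, in the second of two mediators bypassed by another pathway, or a common cause of two links of a chain.
\item Every diagram that allows a smoking gun also allows a hoop test. The converse fails exactly for type III.
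\item The limits assume that all experiments are available, and so also hold when fewer are. The positive results say that a favourable process exists. Whether the actual process is favourable is an empirical question.
\end{enumerate}

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app}

By Corollary~\ref{cor:ceiling}, Theorem~\ref{thm:direct} and \eqref{eq:simple}, no entry of Table~\ref{tab:main} can be bettered. It remains to attain the entries and to prove part (ii). Each time, we specify one model and then reason about an arbitrary equivalent model. Equalities between random variables, and inclusions between events, hold almost surely.

\subsection{Conventions}

A \emph{configuration} $z$ assigns a value to every variable. The \emph{response} $v[z]$ is the value that $v$ takes when its parents are set as in $z$. It is a function of the sources of $v$. If the variables take the configuration $z$ in some regime, then $v[z]=z_v$ for every $v$ not intervened on. We often use the fact that an event contained in another of the same probability coincides with it, and we call this \emph{matching}.

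\begin{lemma}\label{lem:match}
Consider two equivalent models with finite-valued variables.
\begin{enumerate}
\item[(i)] Each response has the same distribution in both.
\item[(ii)] Let $A$ be a set of binary variables, and let $z_v=1$ for all $v\in A$. If the responses $v[z]$, $v\in A$, are all equal in one model, then they are all equal in the other.
\end{enumerate}
\end{lemma}

\begin{proof}
For any set $A$ and configuration $z$, set the variables outside $A$ as in $z$. The configuration $z$ then occurs exactly on $\bigcap_{v\in A}\{v[z]=z_v\}$, so the process determines the probability of this event. Taking $A=\{v\}$ and varying $z_v$ gives (i). In (ii) the intersection has the same probability as each of its terms, and matching applies.
\end{proof}

In the constructions, variables are binary and $X=1$ in the absence of intervention, unless we say otherwise. (When $X$ is randomised, any distribution with $\Pr(X=1)>0$ gives the same bounds.) A variable \emph{relays} if it copies its predecessor on a stated path. Unspecified variables are identically $0$. By Lemma~\ref{lem:match}(i), these variables, and all other constant responses, behave in the same way in every equivalent model. Random inputs not assigned to a named source come from the private source of the variable that uses them. We write $D$ for such a binary input with $\Pr(D=1)=\tau/a\in(0,1)$.

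A pathway $X=M_0\to\dots\to M_n=Y$ is \emph{chordless} if, for each $i\ge1$, the only parent of $M_i$ on it is $M_{i-1}$. Any pathway can be shortened to a chordless one on a subset of its vertices.

\subsection{Type I}

Put $Y=Z_X$ and take no evidence. Since $X$ is constant, \eqref{eq:simple} bounds $\pc$ in every equivalent model. Theorem~\ref{thm:direct}(ii) then gives $\lb=\slb$ and $\ub=\sub$.

\subsection{Type II}

Choose an active source $U_0$ with the largest number of children, and put $C_0=\ch(U_0)$. As the type is not I, some active $U_1$ has $C_1=\ch(U_1)\not\subseteq C_0$. No source has all of $C_0\cup C_1$ among its children, since it would be active and have more children than $U_0$.

For $x=0,1$, choose a directed path $\gamma_x$ from $C_x$ to $Y$ that avoids $X$ and has only its first vertex in $C_x$. It may consist of $Y$ alone. Every variable in $C_x\cup\gamma_x$ is a child of an active source, and hence a child of $X$. We may therefore put $U_x=Z_x$ and use the following rule: when $X=x$, the members of $C_x$ equal $Z_x$, the later vertices of $\gamma_x$ relay, and all remaining variables other than $X$ are $0$. Then $Y_x=Z_x$.

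Let $z^x$ be the configuration with $X=x$, value $1$ on $C_x\cup\gamma_x$, and $0$ elsewhere. In any equivalent model, $Y_x=1$ implies that $z^x$ occurs under $X\setto x$, and so that $c[z^x]=1$ for each $c\in C_x$. By Lemma~\ref{lem:match}(i) and matching,
\[
Y_x=c[z^x]\qquad\text{for every }c\in C_x .
\]
Thus, for each $c\in C_x$ separately, $Y_x$ is a function of the sources of $c$. For independent sources, taking conditional expectations given one subfamily and then given another is the same as conditioning on their intersection. Hence $Y_x$ is a function of the sources shared by all members of $C_x$.

The two families of sources so obtained, for $x=0$ and $x=1$, are disjoint. So $Y_0$ and $Y_1$ are independent, and $\pc$ is identified at $a$ with no evidence. This gives all four entries.

\subsection{Type III}

Take a chordless pathway; it has $n\ge2$. Let $M_3,\dots,M_n$ relay. Write $M_1[x]$ and $M_2[m]$ for the responses to the preceding variable when all variables off the pathway are $0$. In any equivalent model $Y_x=M_2[M_1[x]]$. A source shared by $M_1$ and $M_2$ would be active and unscreened, since these variables have no common parent on the pathway. So their responses are independent in every model. The first two constructions below are those of DHM.

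\paragraph{Arbitrary evidence.} Put $M_1=XD$ and $M_2=\max\{M_1,Z_0\}$. Then $\Pr(Y_0=0)=a$ and $\Pr(Y_1=1)=1-a+\tau=b$. In any equivalent model $M_1[0]=0$ and $Y_0=M_2[0]$. The evidence $M_1=Y=1$ is the event $M_1[1]=1$, so it gives $\pc=a$. The evidence $M_1=0$, $Y=1$ implies $M_2[0]=1$, so it gives $\pc=0$.

\paragraph{No evidence, upper bound.} Put $M_1=\max\{X,D'\}$, where $D'$ is binary with $\Pr(D'=1)=(1-a)/b$, and put $M_2=M_1Z_1$. In any equivalent model $M_1[1]=1$ and $M_2[0]=0$. Hence $Y_0\le Y_1$ and $\pc=\slb$.

\paragraph{No evidence, lower bound.} Give $M_1$ three values, and put
\[
M_1=\begin{cases}2&(X=0)\\ Z_1&(X=1),\end{cases}
\qquad
M_2=\begin{cases}Z_0&(M_1=2)\\ M_1&(M_1\ne2).\end{cases}
\]
In any equivalent model $Y_0=M_2[2]$ and $Y_1=M_1[1]$. These are independent, so $\pc=a$.

\subsection{Type IV}

Let $U$ be active and unscreened, and put $C=\ch(U)$. Take a chordless pathway $\pi=(M_0,\dots,M_n)$ that misses $S(U)$. Its variables other than $X$ relay, unless we say otherwise. There are four cases.

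In Cases 1 and 2 we put $U=Z_0$, and $M_i=Z_{M_{i-1}}$ for one index $i\ge1$. Here $M_i$ computes $Z_1$ from $Z_0$ and its private source, so $(Z_0,Z_1)$ can have any joint distribution. We find a variable $c$, equal to $Z_0$ in our model, such that in every equivalent model
\begin{equation}\label{eq:witness}
c=Y_0\quad\text{on the event }\{Y=1\}.
\end{equation}
This gives all four entries. If $Z_0$ and $Z_1$ are independent, observing $c=0$ identifies $\pc$ at $1$, and observing $c=1$ identifies it at $0$. With no evidence, $\pc$ is identified at $\Pr(c=0\mid Y=1)=\Pr(Z_0=0\mid Z_1=1)$, which can be made $\slb$ or $\sub$.

\paragraph{Case 1: $C$ does not meet $\pi$.} Follow a directed path that avoids $X$ from a relevant child of $U$ towards $Y$, until it first meets $\pi$, at $M_i$ say. Let $c$ be its last vertex in $C$, and $\Gamma$ the set of vertices strictly between $c$ and $M_i$. Let every member of $C$ equal $Z_0$, and let $\Gamma$ relay this value from $c$ to $M_i$.

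For each binary assignment $y$ to $\pi$, let $z^y$ agree with $y$ on $\pi$, and be $1$ on $C\cup\Gamma$ and $0$ elsewhere. By Lemma~\ref{lem:match}, in any equivalent model the responses $v[z^y]$, $v\in C$, have a common value $H_y$, with $\Pr(H_y=1)=1-a$. Suppose $y$ and $y'$ differ at just one vertex. This vertex is not in $S(U)$, so some $v\in C$ does not have it as a parent. Then $H_y=v[z^y]=v[z^{y'}]=H_{y'}$. Changing one vertex at a time, we see that all the $H_y$ equal a single variable $H$.

If $Y_0=1$, then some $z^y$ occurs under $X\setto0$, so $H=1$. Likewise, if $c=1$ with no intervention, then some $z^y$ occurs, so $H=1$. The events $Y_0=1$ and $c=1$ both have probability $1-a$. Matching gives $c=H=Y_0$, which proves \eqref{eq:witness}.

\paragraph{Case 2: $C$ meets $\pi$ only at $M_i$, with $i\ge1$.} Since $M_{i-1}\notin S(U)$, some $c\in C$ does not have $M_{i-1}$ as a parent. Then $c\ne M_i$, so $c$ is off $\pi$. Put $c=Z_0$.

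Let $z$ be $1$ on $\pi\cup\{c\}$ and $0$ elsewhere, and let $z'$ be $z$ with $M_{i-1}$ changed to $0$. By the choice of $c$ and Lemma~\ref{lem:match}, any equivalent model has
\[
c[z]=c[z']=M_i[z']=:H,\qquad \Pr(H=1)=1-a .
\]
If $Y_0=1$, then under $X\setto0$ we have $M_{i-1}=0$ and $c=M_i=1$, and all other variables off $\pi$ are $0$. As $\pi$ is chordless, the parents of $M_i$ are then as in $z'$, so $H=1$. Matching gives $Y_0=H$. With no intervention, $Y=1$ implies that all variables other than $c$ are as in $z$, so that $c=c[z]=H$. This proves \eqref{eq:witness}.

\paragraph{Case 3: $X\notin C$, and $M_i,M_k\in C$ with $1\le i<k$.} Put $U=Z_0$ and
\[
M_i=M_{i-1}(1-Z_0),\qquad
M_k=\begin{cases}Z_0&(M_{k-1}=0)\\ D&(M_{k-1}=1).\end{cases}
\]
Then $Y_0=Z_0$ and $\Pr(Y_1=1)=1-a+\tau=b$.

In any equivalent model, $M_i=0$ under $X\setto0$. The variables off $\pi$ are $0$ and $\pi$ is chordless. So if $M_i=0$ with no intervention, then $Y_0=Y$. This event has probability $1-a$ and implies $Y=1$, hence $Y_0=1$. By matching it coincides with $\{Y_0=1\}$. The evidence $M_i=Y=1$, of probability $\tau$, therefore identifies $\pc$ at $1$, and the evidence $M_i=0$, $Y=1$ identifies it at $0$. Also $Y_0\le Y_1$, so with no evidence $\pc=\slb$.

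For the remaining entry we use a second model. Give $M_{i-1}$ a third value, $2$, taken only under intervention. Let $U=(Z_0,Z_1)$, with $\Pr(Z_0=Z_1=1)=\max\{0,b-a\}$, and put
\[
M_i=\begin{cases}M_{i-1}&(M_{i-1}\neq2)\\ Z_0&(M_{i-1}=2),\end{cases}
\qquad M_k=Z_{M_{k-1}} .
\]
Then $Y_x=Z_x$ for $x=0,1$, and $Y=Z_0Z_1$ under $M_{i-1}\setto2$. In any equivalent model, $Y_0$ and $Y_1$ are the responses of $M_k$ to $M_{k-1}=0$ and $M_{k-1}=1$, with the variables off $\pi$ at $0$. Under $M_{i-1}\setto2$ the outcome equals one of these two responses. Hence
\[
\Pr(Y_0=Y_1=1)\le\Pr(Y=1\mid M_{i-1}\setto2)=\max\{0,b-a\}.
\]
This is the least possible value, so with no evidence $\pc=\sub$.

\paragraph{Case 4: $X\in C$.} Since $U$ also has a relevant child, $X$ is not randomised, and only the entries for arbitrary evidence are needed. Follow a directed path that avoids $X$ from that child towards $Y$, until it first meets $\pi$, at $M_i$ with $i\ge1$. Put $U=Z_0$ and pass its value along this path to $M_i$; if the child is $M_i$ itself, it reads $U$ directly. Put $M_i=Z_{M_{i-1}}$, with $Z_1$ independent of $Z_0$. Then $Y_x=Z_x$.

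First let $X=1-Z_0$. In any equivalent model the event $X=0$ has probability $1-a$ and implies $Y=1$, hence $Y_0=1$. By matching, $X=1$ implies $Y_0=0$. So the evidence $X=Y=1$, of probability $ab$, gives $\pc=1$. Next let $X=Z_0$. Now $X=0$ has probability $a$ and implies $Y_0=0$, and the same reasoning gives $\pc=0$.

This completes the proof of part (i).

\subsection{Smallest lower and largest upper bounds}

With no evidence and $X$ randomised, \eqref{eq:simple} always applies. To attain both ends, relay $X$ along a pathway to $M_{n-1}$ and put $Y=Z_{M_{n-1}}$, with $(Z_0,Z_1)$ private to $Y$. Every joint distribution of this pair generates the same process.

Now allow arbitrary evidence. Suppose that $X$ is the only parent of $Y$ and that all sources of $Y$ are private. In any model, $E$ is then determined by $Y_1$ and the remaining sources, which are independent of $(Y_0,Y_1)$. So $\pc=\Pr(Y_0=0\mid Y_1=1)\in[\slb,\sub]$. The diagram has type I, and Theorem~\ref{thm:direct}(ii) shows that both ends are attained.

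In all other cases it suffices to exhibit models and evidence with $\pc=0$ and with $\pc=1$. Take $Z_0$ and $Z_1$ independent.
\begin{itemize}
\item If $Y$ shares a source with $X$, use Case 4 above.
\item If $X$ is a parent of $Y$, and some $v\notin\{X,Y\}$ is a parent of $Y$ or shares a source with $Y$, put $v=Z_0$ and $Y=Z_X$. Here $Y$ reads $Z_0$ from $v$ or from the shared source. Observe $v=1$ or $v=0$.
\item If $X$ is not a parent of $Y$, take a pathway, put $M_1=(Z_X,Z_0)$, and relay the first coordinate to $Y$. Observe the second coordinate at $1$ or at $0$.
\end{itemize}
This proves part (ii). \qed

\end{document}
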